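# On the Largest Safe Gain in Data Enriched Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A small study with a binary outcome can borrow from a large external one, at the price of possible bias. We call such borrowing safe if, at the actual sample size, its mean squared error (MSE) never exceeds that of the small-data maximum likelihood estimator (MLE). We ask how much a safe method can gain when the two populations are close. For a model with an intercept, $p$ coefficients and $n$ small-data observations, there are three cases. In a saturated design the largest gain is exactly zero. In an unsaturated design with $p=2$ it is asymptotic to an explicit constant times $1/(n\log n)$, although normal theory allows no gain in two dimensions. In an unsaturated design with $p\ge3$ it has order $1/n$. These results rest on a classification that covers categorical as well as continuous covariates: at every large sample size, the MLE is admissible if and only if the design is saturated.

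## 1. Introduction

A trial is often too small to estimate its regression coefficients accurately, while much larger samples are available from related populations. An investigator who does not know how those populations differ will want an assurance that using them does no harm. It is then natural to ask how much benefit is compatible with that assurance, and whether the design of the trial matters.

For Gaussian outcomes, Green and Strawderman (1991) and Chen, Owen and Shi (2015) gave exact assurances in sufficiently high dimension. With known variance and $p\le2$, no gain is possible (Stein, 1956). Zheng et al. (2019) proposed matrix weights for logistic regression, with an asymptotic assurance. Related guarantees use normal limits (Hansen, 2016; Dempsey and Taylor, 2025), exact or asymptotic normality (Wang and Lin, 2026), or oracle tuning (Hector and Martin, 2024). For the logistic MLE itself, earlier work points in two directions. Ghosh and Sinha (1981) proved second order inadmissibility in Berkson's bioassay problem; see also Obayashi, Tanaka and Takagi (2012). Gutmann (1982), however, showed that combining problems with finite sample spaces never produces a Stein effect. To our knowledge, neither the designs that allow an exactly safe gain nor the size of the best such gain has been determined.

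Section 2 defines the largest safe gain and relates it to Bayes estimation. Section 3 states the results, and Section 4 applies them to common designs. Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and model

All responses are independent and binary. The $n$ small-data responses $Y_S$ have log odds $x_i^T\beta$, and the $n_B$ big-data responses $Y_B$ have log odds $x_i^T(\beta+\gamma)$. The designs are nonrandom and $p$ is fixed. We assume the following.

* **(C1)** Each small-data row is $x=(v,w)$. Here $v$ has first coordinate $1$ and belongs to a fixed set $\{v_1,\dots,v_k\}$ spanning $\mathbb R^d$. The empirical distribution of the rows converges weakly to a law $F$ that charges every $v_j$. If $d<p$, the support of $w$ given each $v_j$ has nonempty interior.
* **(C2)** $\sup_n n^{-1}\sum_{i\in S}e^{s|x_i|}<\infty$ for every $s$.
* **(C3)** $n_B/n$ converges in $(0,\infty]$. The big design satisfies the analogue of (C2), and its empirical distribution converges to a law whose support spans $\mathbb R^p$.

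The design is *saturated* if $k=d=p$, so that there are as many covariate patterns as coefficients.

Put $T=\sum_{i\in S}Y_ix_i$ and $\psi(\beta)=\sum_{i\in S}\log(1+e^{x_i^T\beta})$. The information is $\Sigma_S=\nabla^2\psi$, and the MLE is $\hat\beta_S=\nabla\psi^*(T)$, where a star denotes the convex conjugate. Define $\Sigma_B$ and $\hat\beta_B$ likewise. Write $V_n=n\Sigma_S^{-1}$, $V=\lim V_n$ and $V_B=\lim n\Sigma_B^{-1}$. These are functions of the coefficient vector.

### 2.2 Safe estimators

Let $\mathcal E$ be the event that $\hat\beta_S$ exists and $|\hat\beta_S|\le n$. A *correction* is any function $g(Y_S,Y_B)\in\mathbb R^p$ that vanishes off $\mathcal E$. Its *gain* is
$$\Delta(g;\beta,\gamma)=-E\{2g^T(\hat\beta_S-\beta)+|g|^2\}.$$
This is the MSE of $\hat\beta_S$ minus that of $\hat\beta_S+g$, whatever finite values are reported under separation. It is concave in $g$. We omit $\gamma$ when $g$ depends only on $Y_S$.

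A correction is *safe* if $\Delta\ge0$ for all $\beta,\gamma\in\mathbb R^p$. Fix a closed ball $K$ of positive radius and a number $R>0$. The *largest safe gain* is
$$\Gamma_n=\sup_{g\text{ safe}}\ \inf_{\beta\in K,\ |\gamma|\le R/\sqrt n}\Delta(g;\beta,\gamma).$$

### 2.3 Weighted shrinkage estimator

Zheng et al. (2019) use $\hat\beta_W=W\hat\beta_S+(I-W)\hat\beta_B$. With $\Omega=\Sigma_S^{-1}+\Sigma_B^{-1}$, the second order optimal weight is $(\gamma\gamma^T+\Sigma_B^{-1})(\gamma\gamma^T+\Omega)^{-1}$; their equation (2) prints its transpose. Substituting $\hat\gamma=\hat\beta_B-\hat\beta_S$ and the estimated informations gives
$$\hat\beta_W=\hat\beta_S+\frac{\hat\Sigma_S^{-1}\hat\Omega^{-1}\hat\gamma}{1+\hat\gamma^T\hat\Omega^{-1}\hat\gamma}.$$

### 2.4 Relationship with Bayes estimators

For a nonzero, finitely supported measure $\pi$, define
$$M(t)=\int e^{t^T\beta-\psi(\beta)}\pi(d\beta),\qquad u(t)=M(t)e^{-\psi^*(t)}.$$
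Then $\nabla\log u(T)$ is the posterior mean minus the MLE. Maximizing over corrections $g(Y_S)$ gives
$$\mathcal R(\pi):=\sup_g\int\Delta(g;\beta)\,d\pi=\sum_{y\in\mathcal E}M(T(y))\,|\nabla\log u(T(y))|^2.\tag{1}$$
Treating such a sum as an energy is Brown's (1971) idea for normal means.

## 3. Theoretical Results

**Theorem 1.** *(a) In a saturated design the only safe correction is $g=0$, for all $n$, $n_B$ and $p$. Hence $\Gamma_n=0$. This remains true if the bound $|\hat\beta_S|\le n$ is removed from $\mathcal E$.*

*(b) Suppose the design is unsaturated. Let $r_n=n^{-2}$ if $p=2$ and $r_n=n^{-(p+1)/2}$ if $p\ge3$. For every ball $K_0$ there is $c>0$ such that, for all large $n$, some correction $g^*(Y_S)$ satisfies*
$$\Delta(g^*;\beta)\ge c\,r_nP_\beta(\hat\beta_S\in K_0)>0\qquad\text{for every }\beta\in\mathbb R^p.$$

Thus, for large $n$, the MLE is admissible conditionally on its existence exactly when the design is saturated.

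**Theorem 2.** *If the design is unsaturated and $p=2$, then*
$$\lim_{n\to\infty}(n\log n)\,\Gamma_n=\frac{16}{R^2}\min_{\beta\in K}\det V(\beta).$$

The limit depends neither on the big design nor on $\lim n_B/n$.

**Theorem 3.** *If the design is unsaturated and $p\ge3$, then $0<\liminf n\Gamma_n\le\limsup n\Gamma_n<\infty$.*

*Further, let $A=V(V+V_B)^{-1}V$. If $\operatorname{tr}A>\frac52\lambda_{\max}(A)$ on $K$, there are safe corrections $g_n$ such that*
$$\sqrt n(\hat\beta_S+g_n-\hat\beta_W)\to0\quad\text{in probability}$$
*whenever $\beta_n\to\beta\in K$ and $\sqrt n\gamma_n$ converges. If $\operatorname{tr}A<\frac52\lambda_{\max}(A)$ somewhere in $K$, no such corrections exist.*

The idea of the proofs is as follows. Shrinking toward $\hat\beta_B$ yields a gain nearby and leaves a small loss farther away. Theorem 1(b) supplies a margin that covers this loss. To obtain the margin, we lower the intercept until only boundedly many events occur. In the resulting Poisson model, the MLE can be a Bayes rule only if the design is saturated. An energy inequality carries this defect back to ordinary event rates.

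## 4. Analysis of Common Designs

A two-arm trial fitted with an intercept and a treatment effect is saturated, so no external study can safely improve it. With three or more doses and a linear trend, Theorem 2 applies. Adding a dose therefore permits safe borrowing without adding a parameter.

Two binary factors with their interaction give a saturated model with $p=4$, and the safe gain is zero. Dropping the interaction lowers the dimension to three, yet a fixed fraction of the MSE can then be removed safely.

The mortality model of Zheng et al. (2019), with age, body mass index, smoking and alcohol, is unsaturated. Their simulated Gaussian designs satisfy (C1) and (C2) almost surely. For standardized covariates and $\beta=0$, the trace condition reads $p>5/2$. It therefore holds near zero in each dimension they simulate.

## 5. Discussion

Saturated and unsaturated designs have the same kind of normal limit, so that limit alone cannot decide whether borrowing is exactly safe.

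The correction $g^*$ comes from a minimax argument, and our proof gives no numerical bound on the sample size required. The results thus describe what is attainable and do not supply a practical algorithm. For $p\ge3$ we determine the order of $\Gamma_n$ but not its constant. We do not treat models without an intercept, and (C1) allows polynomial and interaction terms only among finitely valued covariates.

## Appendix

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $e_1=(1,0,\dots,0)^T$. Constants $c,C>0$ do not depend on $n$ or $\pi$. Except in A.1, $n$ is large.

By (C1) and (C2), $\psi/n$ converges locally uniformly, with all derivatives, to a function with positive definite Hessian. Let $Z=\sqrt n\,\Sigma_S(\beta)^{-1}\{T-\nabla\psi(\beta)\}$. Uniformly for bounded $\beta$, Hoeffding's inequality and the inverse function theorem give
$$P_\beta(|Z|>s)\le Ce^{-cs^2},\qquad |\sqrt n(\hat\beta_S-\beta)-Z|\le Cn^{-1/2}|Z|^2\ \text{ if }|Z|\le c\sqrt n.\tag{2}$$
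Consequently
$$E\{|\sqrt n(\hat\beta_S-\beta)-Z|^2;\mathcal E\}\le C/n.\tag{3}$$
The analogous facts hold for the big data.

### A.1 Proof of Theorem 1(a)

Let pattern $j$ have $n_j$ observations, $y_j$ events and log odds $\eta_j=v_j^T\beta$. The function $s^s(n_j-s)^{n_j-s}$, $0<s<n_j$, equals $\int e^{s\eta}\nu_j(d\eta)$ for a positive measure $\nu_j$. This is the dual of the binomial family in Letac (2022). It follows by convolution from the fact that $s^s$ is the Laplace transform of a Landau law.

Give the $\eta_j$ the $\sigma$-finite prior $\prod_j(1+e^{\eta_j})^{n_j}\nu_j(d\eta_j)$. The MLE exists when $0<y_j<n_j$ for all $j$. For these samples the marginal mass is finite and the posterior has finite variance. The posterior mean of $\eta_j$ is $\log\{y_j/(n_j-y_j)\}$, so that of $\beta$ is $\hat\beta_S$.

Hold $\beta+\gamma=b$ fixed. The prior integral of $\Delta(g;\beta,b-\beta)$ is then $-\sum_yM(T(y))E|g(y,Y_B)|^2$. Safety forces $g=0$. ∎

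### A.2 The rare-event limit

Let $\Lambda(\beta)=\int e^{x^T\beta}dF$, and let $\mathcal C$ be the interior of the convex cone generated by the support of $F$. By exponential family theory (Brown, 1986, Chapter 3), $\nabla\Lambda$ is an analytic diffeomorphism onto $\mathcal C$, with inverse $\nabla\Lambda^*$. The intercept gives
$$\Lambda^*(st)=s\Lambda^*(t)+t_1s\log s,\qquad s>0.\tag{4}$$

Choose linearly independent support points $a_1,\dots,a_p$, each of the form $(v_j,w)$, where $v_j$ is a vertex of $\operatorname{conv}\{v_1,\dots,v_k\}$ and $w$ is interior to its conditional support. This is possible by (C1). Put
$$D=\Big\{\sum s_ia_i:s_i>1\Big\},\qquad \mathcal T=\Big\{\sum s_ia_i:s_i=1,2,\dots\Big\}.$$

**Lemma 1.** *Let $m$ be the Laplace transform of a nonzero positive measure, finite on $D$. If $\nabla\log m=\nabla\Lambda^*$ on $\mathcal T\cap D$, then the design is saturated.*

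*Proof. Step 1: analytic continuation.* Call $t=(t_v,t_w)$ generic if $t_v$ lies in no proper subspace spanned by some of the $v_j$. Fix a generic $t\in D$ and $a\in\{a_1,\dots,a_p\}$, say $a=(v_1,w_1)$. We claim that, for large real $z$,
$$\nabla\Lambda^*(t+za)=(\omega,0)\log z+H(z),\qquad \omega^Tv_1=1,\tag{5}$$
where $H$ is bounded and holomorphic on a right half-plane.

Minimize $\lambda_1\in\mathbb R$ subject to $\sum_j\lambda_jv_j=t_v$ and $\lambda_j\ge0$ for $j\ge2$. This program is feasible. Its dual constraints, $\omega^Tv_1=1$ and $\omega^Tv_j\le0$ for $j\ge2$, are feasible because $v_1$ is a vertex. Take an optimal pair, and set $\omega_j=\omega^Tv_j$ and $\tau=\sum_{j\ge2}\lambda_jv_j$. By complementary slackness and genericity, the $v_j$ with $j\ge2$ and $\lambda_j>0$ span $\omega^\perp$. Hence $\tau$ is interior, within $\omega^\perp$, to the cone generated by $\{v_j:\omega_j=0\}$.

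Write $H=(\eta,\theta)$ and $f_j(\theta)=\int_{v=v_j}e^{w^T\theta}dF$. The equation $\nabla\Lambda=t+za$ becomes
$$\begin{aligned}
\textstyle\sum_j\omega_jz^{\omega_j-1}e^{v_j^T\eta}f_j(\theta)&=1+\lambda_1/z,\\
\textstyle\sum_jz^{\omega_j-1}e^{v_j^T\eta}\nabla f_j(\theta)&=w_1+t_w/z,\\
\textstyle\sum_{j\ge2}z^{\omega_j}e^{v_j^T\eta}f_j(\theta)(v_j-\omega_jv_1)&=\tau.
\end{aligned}$$
Treat the finitely many negative powers of $z$ as parameters. When they vanish, the first two equations involve only $j=1$. They determine $(v_1^T\eta,\theta)$ with nonsingular Jacobian, since $w_1$ is interior. The third then determines the action of $\eta$ on $\omega^\perp$, with nonsingular Jacobian, since $\tau$ is interior. The holomorphic implicit function theorem proves (5).

*Step 2: from the lattice to $D$.* We use Carlson's theorem (Boas, 1954, §9.2). It says that a holomorphic function of exponential type on $\Re z\ge0$, of type less than $\pi$ on the imaginary axis, is zero if it vanishes at the nonnegative integers.

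Suppose that $\nabla\log m=\nabla\Lambda^*$ at $t+za$ for all large $z$ in a translate of the integers. By (5) and convexity, $m(t+sa)\le e^{s\log s+Cs}$ for large $s$. For $\Re z=s$, Cauchy–Schwarz gives $|\nabla m(t+za)|^2\le Cm(t+2sa)$. Also $|z^z|\ge\exp(s\log s-\pi|\Im z|/2)$. Therefore, on a right half-plane,
$$\big|z^{-z}(\nabla m-m\nabla\Lambda^*)(t+za)\big|\le C\log|z|\;e^{Cs+\pi|\Im z|/2}.$$
After a shift, Carlson's theorem shows that this function vanishes. Real analyticity along the line then gives $\nabla\log m(t)=\nabla\Lambda^*(t)$.

A line through a generic point contains only finitely many nongeneric points. We can thus release the integer coordinates one at a time, taking $a=a_1,\dots,a_p$. The identity holds at all generic points of $D$, and so on all of $D$. After rescaling, $m=e^{\Lambda^*}$ there.

The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence (Widder, 1941, Chapter II). Applying this along segments extends $m=e^{\Lambda^*}$ to $\mathcal C$.

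*Step 3: saturation.* Let $t_0=\int x\,dF$ and $J=\int xx^TdF$. Tilting the measure at $st_0$, rescaling it and using (4) shows that $s\{\Lambda^*(t_0+\cdot)-\Lambda^*(t_0)\}$ is a cumulant generating function for every $s>0$. The law at $s=1$ is therefore infinitely divisible. The Lévy–Khintchine formula, valid wherever exponential moments exist (Sato, 1999, Theorem 25.17), gives
$$\nabla^2\Lambda^*(t)=\Sigma_0+\int yy^Te^{(t-t_0)^Ty}\,\Pi(dy),\qquad t\in\mathcal C,$$
with $\Sigma_0$ positive semidefinite and $\Pi\ge0$.

By (4), $\nabla^2\Lambda^*(st)\to0$ as $s\to\infty$. Hence $\Sigma_0=0$, and $\Pi$-almost every $y$ satisfies $t^Ty\le0$ on $\overline{\mathcal C}$. Since $\nabla^2\Lambda^*(t_0)=J^{-1}$, we obtain $x^TJ^{-1}x'\ge0$ for all support points $x,x'$.

Because $J^{-1}t_0=e_1$, the measure $x^TJ^{-1}x'\,F(dx)F(dx')$ is the law of a pair $(X,X')$ with both marginals $F$. It has $EXX'^T=J$, so $E|X-X'|^2=0$. By continuity, distinct support points are orthogonal for $J^{-1}$. There are thus at most $p$ of them. ∎

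**Lemma 2.** *If the design is unsaturated and $D_0\subset D$ is compact, then $\sup_{D_0}u\le C\mathcal R(\pi)$ for all large $n$ and all $\pi$.*

*Proof.* We have $\psi(\beta-e_1\log n)\to\Lambda(\beta)$ locally with derivatives. Hence $\psi^*(t)+t_1\log n\to\Lambda^*(t)$ locally on $\mathcal C$, also with derivatives. Put $m_n(t)=n^{t_1}M(t)$, which is a Laplace transform. If the lemma fails, we can scale priors along a subsequence so that $\max_{D_0}m_n=1$ and $\mathcal R\to0$.

Fix $t\in\mathcal T$. Each neighborhood of $a_i$ contains a positive fraction of the rows. So for each small neighborhood of $t$, at least $cn^{t_1}$ samples in $\mathcal E$ have exactly $t_1$ events and $T$ in that neighborhood. By (1), there are points $t^{(n)}\to t$ with
$$m_n(t^{(n)})\,|\nabla\log u(t^{(n)})|^2\to0.\tag{6}$$

The values $m_n(t^{(n)})$ are bounded. If $|\nabla\log u|\ge1$ there, this follows from (6). Otherwise $\nabla\log m_n(t^{(n)})$ is bounded, and convexity gives $m_n(t^{(n)})\le C\max_{D_0}m_n$.

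Since $D$ is the interior of $\operatorname{conv}\mathcal T$, convexity now bounds $m_n$ locally on $D$. The corresponding tilted measures have uniformly bounded exponential moments. A subsequence of $m_n$ therefore converges locally, with derivatives, to a Laplace transform $m$ with $\max_{D_0}m=1$. By (6), $\nabla\log m=\nabla\Lambda^*$ on $\mathcal T\cap D$. This contradicts Lemma 1. ∎

### A.3 A local energy inequality

Fix a closed ball $O$ with $\nabla\Lambda(O)\subset\{\sum s_ia_i:s_i>0\}$. Let $K_1$ be a ball containing the unit neighborhoods of $O$ and $K_0$. For a large constant $N_0$, put
$$s_1=\log(n/N_0),\qquad \mathcal B=\{\beta-se_1:\beta\in K_1,\ 0\le s\le s_1\},\qquad N=N(\beta)=ne^{\beta_1}.$$
The logistic function $\sigma$ satisfies $e^{-s}\sigma'(\eta)\le\sigma'(\eta-s)\le e^{\eta-s}$ and $|\sigma^{(j)}|\le C_j\sigma'$. Hence, within distance one of $\mathcal B$,
$$cNI\le\Sigma_S\le CNI,\qquad |\nabla^j\psi|\le C_jN\quad(j\ge2),\tag{7}$$
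with constants independent of $N_0$.

Let $I_r=[-r,r]^p$ and $\xi_y=N^{-1/2}\{T(y)-\nabla\psi(\beta)\}$. Define
$$f(\xi)=u(\nabla\psi(\beta)+\sqrt N\xi),\qquad U(\beta)=\int_{I_1}f(\xi)\,d\xi,$$
and let $\rho(\beta)$ be the part of the sum (1) with $\xi_y\in I_4$. For large $N_0$, (7) shows that these samples belong to $\mathcal E$ and have $|\hat\beta_S-\beta|\le CN^{-1/2}$. Fubini's theorem gives
$$\int_{\mathcal B}N^{p/2}\rho\,d\beta\le C\mathcal R(\pi).\tag{8}$$

**Lemma 3.** *For large $N_0$ and every $\beta\in\mathcal B$,*
$$\sum_{\xi_y\in I_1}M(T(y))\le C(U+N\rho),\qquad |\nabla\sqrt U|\le CN\sqrt\rho+CN^{-1/2}\sqrt U.$$

*Proof.* With $t=\nabla\psi(\beta)+\sqrt N\xi$, the function $\mathcal L(\xi)=M(t)e^{\psi(\beta)-t^T\beta}$ is a Laplace transform. By (7), $\log(\mathcal L/f)$ is nonnegative on $I_4$, and it and its derivatives of each fixed order are bounded there. Since $M(T(y))=P_\beta(y)\mathcal L(\xi_y)$,
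$$E_\beta\{|\nabla f(\xi_y)|^2/f(\xi_y);\ \xi_y\in I_4\}\le N\rho.\tag{9}$$

For a standardized sum of independent vectors, the normal approximation error on convex sets is at most a dimensional constant times the sum of third absolute moments (Bentkus, 2005). For $\xi_y$ this error is $O(N^{-1/2})$. Thus every cube in $I_4$ of side $\delta\ge N^{-1/(4p)}$ has probability at least $c\delta^p$.

Put $\bar U=U+N\rho$. By (9), each unit corner cube of $I_4$ contains a point $\xi'$ at which $|\nabla f|^2/f\le CN\rho$. If $|\nabla\log f(\xi')|\ge1$, then $f(\xi')\le CN\rho$. Otherwise convexity of $\log\mathcal L$ gives $f(\xi')\le CU$. The convex hull of these points contains $I_3$, so $\mathcal L\le C\bar U$ on $I_3$. This proves the first assertion. Because $\mathcal L$ is a Laplace transform, it also gives $|\nabla^jf|\le C_j\bar U$ on $I_2$.

Partition $I_1$ into cubes of side $\delta\asymp N^{-1/(8p)}$. On each, $\nabla f$ is within $C\bar U/N$ of its Taylor polynomial $P$ of degree $8p-1$. By equivalence of norms on polynomials, $|P|\ge\frac12\max|P|$ on an open subcube of side $c\delta$. That subcube has probability at least $c\delta^p$. Summing over the cubes and using (9),
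$$\int_{I_1}|\nabla f|\le CE_\beta\{|\nabla f(\xi_y)|;\xi_y\in I_1\}+C\bar U/N\le C(\bar UN\rho)^{1/2}+C\bar U/N.$$
Differentiating the definition of $U$ gives $|\nabla U|\le C\sqrt N\int_{I_1}|\nabla f|$. This proves the second assertion when $N\rho\le U$.

When $N\rho>U$, use $|\nabla f|^2\le C\bar Uf$ on $I_1$. This holds because $f\ge0$ has $C^2$ norm at most $C\bar U$ on $I_2$. It gives $|\nabla\sqrt U|\le C(N\bar U)^{1/2}\le CN\sqrt\rho$. ∎

### A.4 Proof of Theorem 1(b)

Uniformly for $\beta\in O$, we have $\nabla\psi(\beta-s_1e_1)\to N_0\nabla\Lambda(\beta)$. For large fixed $N_0$, the cubes defining $U(\beta-s_1e_1)$ therefore lie in one compact subset of $D$. Lemma 2 gives $U(\beta-s_1e_1)\le C\mathcal R$.

Along the segment $\beta-se_1$, $0\le s\le s_1$, we have $\int N^{-1/2}ds\le C$ and $\int N^{2-p/2}ds\le Cn^{-p/2}/r_n$. Lemma 3, Gronwall's inequality and Cauchy–Schwarz yield
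$$U(\beta)\le C\mathcal R+C\frac{n^{-p/2}}{r_n}\int_0^{s_1}(N^{p/2}\rho)(\beta-se_1)\,ds.$$
Integrating over $O$ and using (8) gives $\int_OU\le Cn^{-p/2}\mathcal R/r_n$.

On $K_1$ we have $N\asymp n$. Poincaré's inequality, Lemma 3 and (8) give
$$\int_{K_1}U\le C\int_OU+C\int_{K_1}|\nabla\sqrt U|^2\le C\frac{n^{-p/2}}{r_n}\mathcal R+\frac Cn\int_{K_1}U.$$
The last term can be absorbed on the left. A sample with $\hat\beta_S\in K_0$ has $\xi_y\in I_1$ for all $\beta$ within $cn^{-1/2}$ of $\hat\beta_S$. The first assertion of Lemma 3 now gives
$$\int P_\beta(\hat\beta_S\in K_0)\,d\pi\le Cn^{p/2}\int_{K_1}(U+n\rho)\le C\mathcal R(\pi)/r_n.\tag{10}$$

For each $\beta$, the corrections $g(Y_S)$ satisfying $\Delta(g;\beta)\ge cr_nP_\beta(\hat\beta_S\in K_0)$ form a compact convex set. For small $c$, (1), (10) and the minimax theorem show that any finitely many of these sets intersect. Hence they all do. ∎

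### A.5 The cost of shrinkage

Let $b$ range over a bounded set. For a vector field $G$, define Stein's (1981) expression
$$\mathcal SG=|G|^2+2\operatorname{div}\{V_n(b)G\},$$
which is convex in $G$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one near zero and supported in a ball of small radius $\eta$. Set
$$g_b=n^{-1/2}G\{\sqrt n(\hat\beta_S-b)\}\,\chi(\hat\beta_S-b),\qquad \mu=\sqrt n(\beta-b).$$

**Lemma 4.** *Let $a\ge2$ and $0<\alpha\le C$. Suppose that on $|x|\le2\sqrt n$ we have $|\nabla^jG|\le\alpha\langle x\rangle^{1-a-j}$ for $j=0,1,2$, and $-\mathcal SG\ge\lambda$, where $|\lambda|\le C\alpha$ on $\mathbb R^p$.*

*(i) If $|\beta-b|\le1$, then $n\Delta(g_b;\beta)\ge E\lambda(\mu+Z)-C\alpha n^{-1/2}\langle\mu\rangle^{1-a}$.*

*(ii) If $|\beta-b|\ge1$, then $\Delta(g_b;\beta)\ge-Ce^{-cn}P_\beta(|\hat\beta_S-b|\le2)$.*

*Proof.* (i) The field $\tilde G(x)=G(x)\chi(x/\sqrt n)$ obeys the derivative bounds globally, up to a constant. Put $\delta=\alpha n^{-1/2}\langle\mu\rangle^{1-a}$. We use $\langle\mu+z\rangle^{-s}\le C\langle\mu\rangle^{-s}\langle z\rangle^s$ throughout. By (2) and the mean value theorem,
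$$-n\Delta=E\{2Z^T\tilde G(\mu+Z)+|\tilde G(\mu+Z)|^2\}+O(\delta).$$

Write $Z=\sum\zeta_i$, with one centered summand per observation. By (C2), $\max|\zeta_i|\le C$ and $\sum E|\zeta_i|^3\le Cn^{-1/2}$. Expanding $\zeta_i^T\tilde G(\mu+Z)$ about $Z-\zeta_i$ and summing gives
$$EZ^T\tilde G(\mu+Z)=E\operatorname{div}\{V_n(\beta)\tilde G\}(\mu+Z)+O(\delta).$$
Replacing $V_n(\beta)$ by $V_n(b)$ costs $O(\delta)$, since they differ by $O(|\mu|/\sqrt n)$. Finally, $|\mathcal S\tilde G-\mathcal SG|\le C\alpha n^{-1/2}\langle x\rangle^{1-a}$ on $|x|\le2\sqrt n$, and $\mu+Z$ leaves this ball with exponentially small probability.

(ii) Write $\beta=b+(1+s)e$ with $|e|=1$ and $s\ge0$. Let $E_0$ and $E_1$ be the events that $\hat\beta_S$ is within $\eta$ of $b$ and of $b+e$, respectively. For small $\eta$, strong convexity of $\psi$ gives $\min_{E_1}e^TT-\max_{E_0}e^TT\ge cn$. Since $P_\beta/P_{b+e}$ is proportional to $\exp(se^TT)$, (2) gives
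$$\frac{P_\beta(E_0)}{P_\beta(E_1)}\le \exp(-cns)\frac{P_{b+e}(E_0)}{P_{b+e}(E_1)}\le C\exp\{-cn(1+s)\}.$$
Now use $|\Delta|\le C(1+s)P_\beta(E_0)$. ∎

### A.6 Proof of Theorem 2

Put $L=\log n$ and $m_0=\min_K\det V$.

*Upper bound.* We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). Let $g$ be safe, and hold $\beta+\gamma=b$ fixed at an interior point of $K$. Averaging $g$ over $Y_B$ gives a correction $\bar g(Y_S)$ with no smaller gain. Put $s(\beta)^2=E_\beta|\bar g|^2$. For a compactly supported Lipschitz function $f\ge0$, (3) and $\nabla P_\beta=(T-\nabla\psi)P_\beta$ give
$$\int f^2\Delta\,d\beta\le\int\Big\{-f^2s^2+\frac{2fs}n\big(2|V_n\nabla f|+Cf\big)\Big\}\le\frac1{n^2}\int\big(2|V_n\nabla f|+Cf\big)^2.$$

Let $r=|V_n(b)^{-1}(\beta-b)|$ and $r_0=C_1/\sqrt n$. Take $f=1$ for $r\le r_0$, $f=\log r/\log r_0$ for $r_0\le r\le1$, and $f=0$ beyond. Choose $C_1$ so that $f=1$ when $|\beta-b|\le R/\sqrt n$. Then
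$$\int|V_n(b)\nabla f|^2\sim\frac{4\pi\det V(b)}L,\qquad \int\big(f^2+|\beta-b|^2|\nabla f|^2\big)=O(L^{-2}).$$
Since $\Delta\ge0$ everywhere, $\pi R^2\Gamma_n/n\le\{16\pi+o(1)\}\det V(b)/(n^2L)$. Take the infimum over $b$.

*Lower bound, Step 1: a radial field.* Put $z=V_n(b)^{-1}x$, $q=|z|^2$ and $\ell=\log(1+q)$. Define
$$G_1=-\frac{h(\ell)z}{1+q},\qquad h=h_0+h_1,\qquad h_0=\frac4{L+\sqrt L-\ell},\qquad h_1=L^{-1/4}e^{(\ell-L)/4}.$$
On $|x|\le2\sqrt n$, the derivative bounds of Lemma 4 hold with $a=2$ and $\alpha=CL^{-1/4}$. Also $4h'-h^2=h_1(1-2h_0-h_1)\ge h_1/2$. With $\phi_0=16(1+q)^{-2}$,
$$-\mathcal SG_1=\frac{4h+(4h'-h^2)q}{(1+q)^2}\ge\frac{\phi_0}{L+\sqrt L}+\frac{h_1}{2(1+q)}.$$
Note that $\int\phi_0\,dx=16\pi\det V_n(b)$.

*Step 2: concentrating the gain.* Fix a small $\epsilon>0$. Choose a ball $K'$, slightly larger than $K$, on which $\det V>(1-\epsilon)m_0$. Let $K''$ be its unit neighborhood. Let $\kappa$ be continuous, with $0\le\kappa\le1$, equal to one on $K$ and zero off $K'$. Put $m_1=16\pi(1-3\epsilon)m_0$. For $b\in K'$, choose three Schwartz functions with integral $m_1$.

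* Let $\phi_1$ be a multiple of a smooth truncation of $\phi_0$, with $0\le\phi_1\le(1-\epsilon)\phi_0$.
* Let $\phi_2\ge0$, independent of $b$, have compactly supported Fourier transform and satisfy $\phi_2\ge(1-\epsilon)m_1/(\pi R^2)$ on $|x|\le R$. To obtain it, convolve a slightly larger disc with a narrow nonnegative Schwartz kernel whose Fourier transform has compact support.
* Let $\phi_{3,b}$ satisfy $\phi_{3,b}*N\{0,V(b)+V_B(b)\}=\phi_2$. It exists by Fourier division and is continuous in $b$.

A Schwartz function with integral zero is the divergence of a Schwartz field. Thus we can choose $H$, with seminorms bounded uniformly in $b$ and $n$, such that $-2\operatorname{div}\{V_n(b)H\}=\phi_{3,b}-\phi_1$. For $b\in K''$, take $G=G_1+\kappa(b)H/L$. The additional quadratic terms in $\mathcal SG$ are $O(L^{-5/4}\langle x\rangle^{-4})$. Therefore
$$-\mathcal SG\ge L^{-1}\Phi_b+c(Ln)^{-1/4}\langle x\rangle^{-3/2},\qquad \Phi_b=\kappa(b)\phi_{3,b}+\tfrac\epsilon2\phi_0.$$
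In Lemma 4(i), the second term dominates the error unless $\langle\mu\rangle\ge c\sqrt n$. Hence
$$n\Delta(g_b;\beta)\ge L^{-1}E\Phi_b(\mu+Z)-CL^{-1/4}/n.\tag{11}$$
For bounded $\beta$, (11) also holds when $|\beta-b|>1$, by Lemma 4(ii) and because then $E\Phi_b(\mu+Z)=O(n^{-2})$.

*Step 3: averaging over the big data.* Let $g=g_b$ when $b=\hat\beta_B\in K''$, and $g=0$ otherwise. For $\beta$ within distance one of $K''$ and every $\gamma$, we claim that
$$E\{\Phi_b(\mu+Z);b\in K''\}\ge\kappa(\beta+\gamma)\phi_2(-\sqrt n\gamma)-Ce^{-cn}.\tag{12}$$
If $\beta+\gamma$ is at distance at least $1/2$ from $K'$, this follows from $P(b\in K')\le Ce^{-cn}$. Otherwise consider
$$E\{\kappa(b)\phi_{3,b}(\mu+Z)\}-\kappa(\beta+\gamma)\phi_2(-\sqrt n\gamma).$$
By the moment bounds from (2), this difference is $O(\langle\sqrt n\gamma\rangle^{-5})$. By the central limit theorem, it tends to zero uniformly for bounded $\sqrt n\gamma$. It is therefore uniformly $o(1)\langle\sqrt n\gamma\rangle^{-4}$. The term $\epsilon\phi_0/2$ contributes at least $c\langle\sqrt n\gamma\rangle^{-4}$, which proves (12).

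Let $K_0$ contain all points within distance two of $K''$. By (11), (12) and Lemma 4(ii),
$$\Delta(g;\beta,\gamma)\ge-CL^{-1/4}n^{-2}P_\beta(\hat\beta_S\in K_0)\qquad\text{for all }\beta,\gamma.$$
By Theorem 1(b) and concavity, $(1-L^{-1/8})g+L^{-1/8}g^*$ is safe for large $n$. Applying (11) and (12) for $\beta\in K$ and $|\gamma|\le R/\sqrt n$ gives $\liminf nL\Gamma_n\ge(1-\epsilon)m_1/(\pi R^2)$. Let $\epsilon\to0$. ∎

### A.7 Proof of Theorem 3

By (3), $\Gamma_n\le C/n$.

For the constructions, let $Q=Q(b)$ be either $(V+V_B)^{-1}$ or $V^{-2}$. Put $q=x^TQx$ and $G_0=-V_nQx/(1+q)$, with all matrices evaluated at $b$. Then
$$\mathcal SG_0=\frac{5|V_nQx|^2}{(1+q)^2}-\frac{2\operatorname{tr}(V_nQV_n)}{1+q}.\tag{13}$$
We have $|V_nQx|^2\le\lambda_{\max}(V_nQV_n)q$. Hence $\mathcal SG_0\le-c\langle x\rangle^{-2}$ for $b$ in a compact neighborhood $K'$ of $K$. For the first choice of $Q$ this uses the trace condition, and for the second it uses only $p\ge3$. These are standard normal-theory calculations; compare Bock (1975) and Berger (1976).

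We next make the field decay faster. Fix a small $\epsilon>0$, let $a=p-1/2$, and put $z=V_n^{-1}x/r$ for a large $r$. Define
$$G_1=\langle x\rangle^{-\epsilon}\chi(x/r)G_0,\qquad G_2=-\frac{z\langle z\rangle^{-a}}{2r},\qquad G=(1-\epsilon)G_1+\epsilon G_2.$$
We have $\mathcal S(\langle x\rangle^{-\epsilon}G_0)\le(-c+C\epsilon)\langle x\rangle^{-2-\epsilon}\le0$, so $\mathcal SG_1\le Cr^{-2-\epsilon}1_{\{|x|\le r\}}$. Direct differentiation gives $\mathcal SG_2\le-\langle z\rangle^{-a}/(4r^2)$. For sufficiently large $r=r(\epsilon)\ge1/\epsilon$, convexity gives $\mathcal SG\le-c_\epsilon\langle x\rangle^{-a}$. Moreover, $\sup|G-G_0|\to0$ as $\epsilon\to0$.

Lemma 4(i) now yields
$$n\Delta(g_b;\beta)\ge\langle\mu\rangle^{-a}\big(c_\epsilon-C_\epsilon\langle\mu\rangle/\sqrt n\big)\ge-C_\epsilon n^{-a/2}.$$
With part (ii), this gives $\Delta(g_b;\beta)\ge-C_\epsilon n^{-1/4}r_nP_\beta(\hat\beta_S\in K_0)$ for every $\beta$ and a suitable ball $K_0$.

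Let $g=g_b$ when $b=\hat\beta_B\in K'$, and $g=0$ otherwise. By Theorem 1(b), $g_n=(1-\epsilon)g+\epsilon g^*$ is safe for large $n$, even conditionally on $Y_B$. It remains so if $\epsilon=\epsilon_n\to0$ slowly enough.

Since $g^*$ is safe, $E|g^*|^2\le4E(|\hat\beta_S-\beta|^2;\mathcal E)=O(1/n)$ for bounded $\beta$. Hence, when $\beta_n\to\beta\in K$ and $\sqrt n\gamma_n\to\gamma_0$,
$$\sqrt n\,g_n=G_0\{\sqrt n(\hat\beta_S-\hat\beta_B)\}+o_p(1).$$
For the first choice of $Q$, this is the asserted equivalence with $\hat\beta_W$.

Since $\sqrt n\,g$ is bounded, (3) and Stein's identity give $n\Delta\to-E\mathcal SG_0(X)>0$. Here $X\sim N(-\gamma_0,V+V_B)$, and all matrices take their limiting values at $\beta$. The second choice of $Q$ and compactness then give $\liminf n\Gamma_n>0$.

Finally, for any corrections equivalent to $\hat\beta_W$, Fatou's lemma gives $\limsup n\Delta\le-E\mathcal SG_0(X)$, with the first choice of $Q$. Take $\gamma_0=sQ^{-1/2}e$, where $e$ is a leading unit eigenvector of $Q^{1/2}V^2Q^{1/2}$. By (13),
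$$s^2E\mathcal SG_0(X)\to5\lambda_{\max}(A)-2\operatorname{tr}A\qquad(s\to\infty).$$
A positive limit contradicts safety. ∎
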